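# A Short Proof that k-valued Non-Associative Lambek Grammars are not Learnable from Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Béchet and Foret (2003) proved that rigid and $k$-valued grammars of the non-associative Lambek calculus $NL$ cannot be learned from strings in Gold's model. Their argument combines free groups, cut elimination for free pregroups and an induction on pregroup derivations.

We obtain the theorem by composing three explicit functions on the integers. As in the original result, the grammars use no product, and they also give a limit point for the other Lambek calculi and for pregroups.

Our types have order at most 3 instead of 5. For product-free $NL$ grammars, this bound is optimal.

## 1 Introduction

A categorial grammar (Bar-Hillel, 1953; Lambek, 1958; Lambek, 1961) is determined by its lexicon, so learning one amounts to finding the types of the words. In the model of Gold (1967), a learner is a function from finite sequences of strings to grammars. It *learns* a class $\mathcal G$ if, on the initial segments of any enumeration of the language of any $G\in\mathcal G$, its output stabilizes on a grammar of $\mathcal G$ for that language.

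Building on Buszkowski and Penn (1990), Kanazawa (1998) showed that classical categorial grammars with at most $k$ types per word are learnable from strings. Negative results followed for the associative Lambek calculus and for the non-associative calculus with empty sequences (Foret and Le Nir, 2002a; 2002b), and for the commutative calculus (Costa Florêncio, 2003). Rigid Lambek grammars do become learnable when the examples carry enough structure (Bonato and Retoré, 2013).

The case of $NL$ was settled by Béchet and Foret (2003), and theirs is the only earlier proof we know. They give rigid grammars for the languages $\{a^mbc\mid m\le n\}$ and for their union. Most of the work lies in showing that no other string is generated. A free group locates $b$ and $c$, a case analysis in a free pregroup locates the $a$'s, and an induction on cut-free pregroup derivations, which tracks alternations of primitive types, bounds $m$.

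We keep their languages, simplify their grammars, and replace these three steps by a calculation. Each letter acts as a function on $\mathbb Z$, and every generated string $w$ must satisfy $f_w(x)\le 6x-4$. It then suffices to look at the slope of $f_w$ and at its value at $1$. The only property of derivations needed for this is soundness, which is proved below.

Section 2 fixes the definitions and describes the model. Section 3 gives the construction, its proof and its extension to other systems. Section 4 discusses the order of types. Appendix A, on which the main proof does not depend, shows that order 3 cannot be lowered.

## 2 Background

### 2.1 Categorial Grammars

*Types* are built from a set $Pr$ of primitive types, containing a distinguished type $S$, with the connectives $/$, $\backslash$ and $\bullet$ (product). A *grammar* over a finite alphabet $\Sigma$ assigns a finite set of types to each letter. It is *$k$-valued* if these sets have at most $k$ elements, and *rigid* if it is 1-valued.

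#### 2.1.1 Derivations

A *term* is a type or a pair of terms, and $\Delta[\Gamma]$ denotes a term with a marked subterm $\Gamma$. The calculus $NL$ has the axioms $A\vdash A$ and the following rules:

$$\frac{\Gamma\vdash A\quad \Delta[B]\vdash C}{\Delta[(B/A,\Gamma)]\vdash C}\,/L\qquad\frac{(\Gamma,A)\vdash B}{\Gamma\vdash B/A}\,/R$$

$$\frac{\Gamma\vdash A\quad \Delta[B]\vdash C}{\Delta[(\Gamma,A\backslash B)]\vdash C}\,\backslash L\qquad\frac{(A,\Gamma)\vdash B}{\Gamma\vdash A\backslash B}\,\backslash R$$

$$\frac{\Delta[(A,B)]\vdash C}{\Delta[A\bullet B]\vdash C}\,\bullet L\qquad\frac{\Gamma\vdash A\quad\Delta\vdash B}{(\Gamma,\Delta)\vdash A\bullet B}\,\bullet R\qquad\frac{\Gamma\vdash A\quad\Delta[A]\vdash C}{\Delta[\Gamma]\vdash C}\,Cut$$

In particular, the *application* laws $(B/A,A)\vdash B$ and $(A,A\backslash B)\vdash B$ are derivable.

Forgetting the brackets of terms gives the associative calculus $L$. Allowing empty antecedents gives $NL_\emptyset$ and $L_\emptyset$.

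#### 2.1.2 Language

A string belongs to $\mathcal L(G)$ if one can choose a type in $G$ for each of its letter occurrences, and bracket the resulting sequence into a term $\Gamma$, so that $\Gamma\vdash S$. The calculus is $NL$ unless another is named.

#### 2.1.3 Type order

Primitive types have order 0. Both $B/A$ and $A\backslash B$ have order $\max(ord(A)+1,ord(B))$, and $A\bullet B$ has order $\max(ord(A),ord(B))$.

### 2.2 Learning and Limit Points

A class of languages has a *limit point* if it contains a chain $L_0\subsetneq L_1\subsetneq\cdots$ together with its union.

Such a class is not learnable (Gold, 1967; Kanazawa, 1998). To recall why, suppose a learner exists and feed it in stages. At stage $n\ge1$, give it the strings of $L_n$ of length at most $n$, then enumerate $L_n$ until it proposes a grammar for $L_n$. Each stage ends, because all the earlier data lie in $L_n$. The whole sequence enumerates the union, and the learner does not converge on it.

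### 2.3 A Useful Model

**Pregroups.** A *pregroup* (Lambek, 1999) is a monoid with a partial order for which multiplication is monotone, and in which every $f$ has *adjoints* $f^l$ and $f^r$ satisfying
$$f^lf\le 1\le ff^l,\qquad ff^r\le 1\le f^rf.$$
Once a value $[p]$ in a pregroup is chosen for each primitive type $p$, we put
$$[B/A]=[B][A]^l,\qquad [A\backslash B]=[A]^r[B],\qquad [A\bullet B]=[A][B].$$
The value of an antecedent is the product of the values of its types from left to right, and is $1$ if the antecedent is empty. The following fact is standard.

**Soundness.** *If $\Gamma\vdash C$ in $NL$, $NL_\emptyset$, $L$ or $L_\emptyset$, then $[\Gamma]\le[C]$.*

*Proof:* We check that each rule preserves this property. For $/L$, the inequality $[\Gamma]\le[A]$ gives $[B][A]^l[\Gamma]\le[B]$, which we multiply by the context. For $/R$, the inequality $[\Gamma][A]\le[B]$ gives $[\Gamma]\le[\Gamma][A][A]^l\le[B][A]^l$. The rules for $\backslash$ are symmetric, and the others need only monotonicity. ■

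**The integer pregroup.** We use Lambek's example of a pregroup (Lambek, 1999; see also Barr, 2004). Let $M$ be the set of non-decreasing maps $\mathbb Z\to\mathbb Z$ that are unbounded above and below. The order is pointwise and the product is composition, $(fg)(x)=f(g(x))$. The maps
$$f^l(x)=\min\{y\mid x\le f(y)\},\qquad f^r(x)=\max\{y\mid f(y)\le x\}$$
belong to $M$, and the four pregroup inequalities follow directly from these formulas. For instance, $f(x)=2x$ has $f^l(x)=\lceil x/2\rceil$ and $f^r(x)=\lfloor x/2\rfloor$.

## 3 Limit Point Construction

### 3.1 Method overview and remarks

**Form of grammars.** The letter $a$ has a type $X$, and $b$ expects $n$ arguments of type $X$. The letter $c$ provides $n$ hypotheses of type $Y=p/p$, where $Y\vdash X$. These hypotheses fill the argument places that the $a$'s have left free. Those that remain are harmless, since they turn $p$ into $p$.

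**Relation to the earlier construction.**

- This scheme, the type $X$, the grammar $G_*$ and the use of pregroups as models are due to Béchet and Foret (2003). We start the types $D_n$ and $E_n$ from $p$ and take $Y=p/p$, where they use $A=q/(p\backslash q)$ and $A/A$. This change lowers the order.
- The new step is the evaluation in $M$ (Lemmas 2–4). Within it, the slope argument is a numerical form of the count invariant (van Benthem, 1986), and the case $\varepsilon=0$ plays the role of Béchet and Foret's substitution $q=1$.

### 3.2 Definition and Main Results

**Definition 1.** *Let $p,q,S$ be distinct primitive types, and put*
$$X=(q/(p\backslash q))/p,\qquad Y=p/p,$$
$$D_0=E_0=p,\qquad D_{n+1}=X\backslash D_n,\qquad E_{n+1}=Y\backslash E_n.$$
*The rigid grammars $G_n$ (for $n\ge0$) and $G_*$ are*
$$G_n=\{a\mapsto X,\ \ b\mapsto D_n,\ \ c\mapsto E_n\backslash S\},$$
$$G_*=\{a\mapsto Y,\ \ b\mapsto p,\ \ c\mapsto p\backslash S\}.$$

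Since $X$ and $E_n$ have order at most 2, all these types have order at most 3.

**Proposition 1 (language description).**

- $\mathcal L(G_n)=\{a^mbc\mid 0\le m\le n\}$.
- $\mathcal L(G_*)=\{a^mbc\mid m\ge 0\}$.

The languages $\mathcal L(G_n)$ thus increase strictly, and their union is $\mathcal L(G_*)$. A rigid grammar is $k$-valued for every $k\ge1$, so Section 2.2 gives the main theorem.

**Proposition 2 (NL-non-learnability).** *Let $k\ge1$ and let $\Sigma$ have at least three letters. The languages of $k$-valued $NL$ grammars, without product and without empty sequences, have a limit point. These grammars are therefore not learnable from strings. Both statements remain true when types are restricted to order at most 3.*

It remains to prove Proposition 1.

### 3.3 Details of proof for $G_n$

**Lemma 1.** *If $0\le m\le n$, then $a^mbc\in\mathcal L(G_n)$.*

*Proof:* Two applications give $((p/p,\,p),\,p\backslash q)\vdash q$, and two uses of $/R$ then give $Y\vdash X$. Write $A^j\Gamma$ for the term $(A,(A,\dots(A,\Gamma)\dots))$ with $j$ copies of $A$. By application and $Y\vdash X$,
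$$X^mD_n\vdash D_{n-m},\qquad Y^{n-m}D_{n-m}\vdash p,\qquad Y^mp\vdash p.$$
Cut yields $Y^nX^mD_n\vdash p$. Using $\backslash R$ $n$ times, we obtain $X^mD_n\vdash E_n$. Hence $(X^mD_n,\,E_n\backslash S)\vdash S$. ■

**Translation into functions.** For $\varepsilon\in\{0,1\}$, define
$$f_a(x)=2\lceil x/2\rceil+\varepsilon,\qquad f_b(x)=2x-2\varepsilon n,\qquad f_c(x)=3x-2.$$
For a string $w=w_1\cdots w_t$, let $f_w=f_{w_1}\circ\cdots\circ f_{w_t}$, so that the rightmost letter acts first.

**Lemma 2.** *If $w\in\mathcal L(G_n)$, then for both values of $\varepsilon$,*
$$f_w(x)\le 6x-4\quad\text{for all }x\in\mathbb Z.\tag{1}$$

*Proof:* Interpret the primitive types in $M$ by
$$[p](x)=2x,\qquad [q](x)=2x+\varepsilon,\qquad [S](x)=6x-4.$$
Then $[p\backslash q](x)=\lfloor(2x+\varepsilon)/2\rfloor=x$, so $[q/(p\backslash q)]=[q]$. Therefore
$$[X](x)=2\lceil x/2\rceil+\varepsilon,\qquad [Y](x)=2\lceil x/2\rceil.$$
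On even arguments, the right adjoints of these maps are
$$[X]^r(2x)=2x-2\varepsilon,\qquad [Y]^r(2x)=2x.$$
Applying them $n$ times to $[p](x)=2x$ gives $[D_n](x)=2x-2\varepsilon n$ and $[E_n](x)=2x$. Finally, $[E_n\backslash S](x)=\lfloor(6x-4)/2\rfloor=3x-2$.

The types of $a,b,c$ thus have the values $f_a,f_b,f_c$, and (1) follows by soundness. ■

**Lemma 3.** *If (1) holds for $\varepsilon=0$, then $w=a^mbc$ for some $m\ge0$.*

*Proof:* Here $f_a$ rounds up to an even integer, $f_b(x)=2x$ and $f_c(x)=3x-2$. If $w$ contains $i$ letters $b$ and $j$ letters $c$, then $f_w(x)-2^i3^jx$ is bounded. Letting $x$ tend to $+\infty$ and to $-\infty$ in (1), we find $2^i3^j=6$. So $w$ contains exactly one $b$ and one $c$.

Now compute $f_w(1)$, which is at most 2 by (1). No letter decreases a positive integer. Once an $a$ or a $b$ has acted, the value is at least 2, and a subsequent $b$ or $c$ would raise it to at least 4. Hence neither $b$ nor $c$ has an $a$ or a $b$ anywhere to its right, which forces $w=a^mbc$. ■

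**Lemma 4.** *If (1) holds for $\varepsilon=1$ and $w=a^mbc$, then $m\le n$.*

*Proof:* We may assume $m\ge1$. We have $f_{bc}(1)=2-2n$, and $f_a$ now sends each integer to the least odd integer strictly above it. The first $a$ to act therefore adds 1, and each further $a$ adds 2. Thus $f_w(1)=2(m-n)+1$, and $f_w(1)\le2$ gives $m\le n$. ■

Lemmas 1–4 prove the first part of Proposition 1.

### 3.4 Details of proof for $G_*$

Application gives $(Y^mp,\,p\backslash S)\vdash S$, so $G_*$ generates every $a^mbc$.

Conversely, take the interpretation of Lemma 2 with $\varepsilon=0$. The types $Y$, $p$ and $p\backslash S$ then have the values $f_a$, $f_b$ and $f_c$. By soundness, every string of $\mathcal L(G_*)$ satisfies (1), and Lemma 3 applies. This completes the proof of Propositions 1 and 2. ■

### 3.5 Non-learnability of a Hierarchy of Systems

**Limit point for $NL_\emptyset$, $L$ and $L_\emptyset$.** The derivations given above are valid in each of these calculi. The converse inclusions used only soundness, which also holds in each of them. Propositions 1 and 2 therefore carry over unchanged.

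**Limit point for pregroups.** A pregroup grammar assigns to the letters elements of the free pregroup on $Pr$. It generates a string when a product of corresponding elements is $\le S$.

Interpret our grammars in the free pregroup, each primitive type standing for itself. We simplify the values with the usual identities $(fg)^l=g^lf^l$, $(fg)^r=g^rf^r$, $f^{lr}=f^{rl}=f$ and $ff^rf=f$:
$$G_n:\quad a\mapsto qq^lpp^l,\qquad b\mapsto(pp^rqq^r)^np,\qquad c\mapsto p^rS;$$
$$G_*:\quad a\mapsto pp^l,\qquad b\mapsto p,\qquad c\mapsto p^rS.$$

By soundness, these grammars generate all the strings listed in Proposition 1. An inequality of the free pregroup holds in $M$ under every interpretation of the generators. Every generated string therefore satisfies (1), for both values of $\varepsilon$ in the case of $G_n$ and for $\varepsilon=0$ in the case of $G_*$. Lemmas 3 and 4 exclude all other strings, so we obtain the same limit point.

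## 4 Conclusion and Remarks

**Lambek grammars.** One inequality between integer functions accounts for the non-learnability from strings of $k$-valued grammars in $NL$, $NL_\emptyset$, $L$, $L_\emptyset$ and pregroups.

**Non-learnability for subclasses.** In the four Lambek calculi, the result holds for product-free types of order at most 3. For pregroups, it holds for types of order at most 1, that is, without iterated adjoints, as it does in Béchet and Foret (2003).

**Learnable subclasses.** Béchet and Foret noted that product-free grammars of order 1 are learnable, and asked about $NL$ grammars of order below 5. Proposition 2 answers this for orders 3 and 4, and Appendix A treats order 2 in the product-free case. Thus, over an alphabet of at least three letters, *$k$-valued product-free $NL$ grammars of order at most $d$ are learnable from strings if and only if $d\le2$.* We make no claim about order 2 with product, or about order 2 in the other calculi.

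## Appendix A. Learnability at Order 2

Write $\Gamma\Rightarrow C$ if the term $\Gamma$ can be reduced to the type $C$ by repeatedly replacing a subterm $(B/A,A)$ or $(A,A\backslash B)$ with $B$. Classical categorial grammars are defined by using $\Rightarrow$ in place of $\vdash$. The next lemma is elementary and may be folklore.

**Lemma 5.** *Suppose that all types are product-free, that those of $\Gamma$ have order at most 2, and that $C$ has order at most 1. Then $\Gamma\vdash C$ in $NL$ if and only if $\Gamma\Rightarrow C$.*

*Proof:* A reduction gives a derivation by application and Cut. Conversely, every derivable sequent of $NL$ has a cut-free derivation (Lambek, 1961; Kandulski, 1988). We argue by induction on such a derivation, the case of an axiom being immediate.

- *Rule $/L$.* The type $B/A$ has order at most 2, so $ord(A)\le1$ and $ord(B)\le2$. The induction hypothesis gives $\Gamma\Rightarrow A$ and $\Delta[B]\Rightarrow C$. Hence $\Delta[(B/A,\Gamma)]\Rightarrow C$.
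- *Rule $/R$.* The type $C=B/A$ has order at most 1, so $A$ is primitive and $ord(B)\le1$. The induction hypothesis gives $(\Gamma,A)\Rightarrow B$. The last step of this reduction contracts a pair $(T,A)$, where $\Gamma\Rightarrow T$. Since $A$ is primitive, $T$ must be $B/A$.

The rules for $\backslash$ are symmetric. ■

**Proposition 3.** *For every $k$, the $k$-valued product-free $NL$ grammars of order at most 2 are learnable from strings.*

*Proof:* A class of languages has *finite elasticity* if there are no infinite sequences of strings $w_0,w_1,\dots$ and of languages $L_1,L_2,\dots$ in the class such that, for all $n\ge1$, $L_n$ contains $w_0,\dots,w_{n-1}$ but not $w_n$. This property passes to subclasses. We use two published results.

- Over a fixed finite alphabet, the string languages of $k$-valued classical categorial grammars have finite elasticity (Kanazawa, 1998).
- A recursively enumerable class of grammars with uniformly decidable membership is learnable if its languages have finite elasticity (Wright, 1989; Motoki et al., 1991).

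The grammars in the statement form a recursively enumerable class. By Lemma 5 with $C=S$, each of them generates the same language in $NL$ as it does classically. Their languages therefore have finite elasticity by the first result, and membership is decided by trying the finitely many type choices, bracketings and reductions. The second result concludes the proof. ■
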